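\documentclass[12pt,twoside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{LM}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}{\mathcal{M}}
\newcommand{\Ed}{\mathcal{E}_d}
\newcommand{\uv}[1]{\llbracket #1\rrbracket}
\newcommand{\sv}[1]{\langle #1\rangle}
\newcommand{\PT}{P^{\mathbb{T}}}
\newcommand{\PC}{P^{\mathbb{C}}}
\newcommand{\PB}{P^{\mathbb{B}}}
\newcommand{\PX}{P^{\mathbb{X}}}

\begin{document}

\title{On the Termination of Affine Programs over Machine Integers of Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
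\maketitle

\begin{abstract}
Termination of affine loop programs is decidable over $\R$, $\Q$ and $\Z$. The integers of a machine, however, have $w$ bits and wrap around. For one width $w$ the termination problem is finite. We show that it can be decided for \emph{all widths at once}. The result covers every single-path loop with an affine update whose guard is a conjunction of equalities, disequalities and signed or unsigned inequalities between affine terms. The coefficients are fixed integers, and all terms are computed modulo $2^w$. We need no assumption on the matrix and no conjecture.

The widths at which such a loop terminates on all inputs form a computable, ultimately periodic set, and every ultimately periodic set occurs. The reason is that a non-terminating loop always has a recurrent set made of at most $K$ cosets, where $K$ depends only on the numbers of variables and comparisons. The main tool is a perturbation of the input that removes all multiple $2$-adic zeros of finitely many linear recurrences simultaneously.

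The problem becomes undecidable if the guard may contain disjunctions, or if a conjunctive guard is evaluated without wrap-around. In the second case it remains decidable for an explicit class of integer matrices of density one.
\end{abstract}

\section{Introduction}

The \emph{halting problem} asks whether a program stops on one given input. The \emph{termination problem} asks whether it stops on all inputs, and the \emph{conditional termination problem} asks for a description of inputs on which it stops. The basic test case for these questions is the affine loop
$$\texttt{while (F$\cdot$x > b) \{x := A$\cdot$x+c\}},$$
where $A$, $F$, $b$ and $c$ have integer entries.

On the side of decidability, Tiwari~\cite{Tiwari} treated such loops over the reals and Braverman~\cite{Braverman} over the rationals. Over the integers, Ouaknine, Sousa Pinto and Worrell~\cite{OPW} handled diagonalizable matrices. Rebiha, Moura and Matringe~\cite{RMM} handled matrices satisfying a spectral assumption that holds almost everywhere. They did so by showing that the \emph{asymptotically non-terminating} ($ANT$) inputs then form a semi-linear set. Hosseini, Ouaknine and Worrell~\cite{HOW} finally proved decidability over $\Z$ for all matrices.

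These theorems concern unbounded numbers, and the recent survey~\cite{survey} explicitly leaves machine integers aside. When variables are $w$-bit words, a loop that terminates over $\Z$ may run forever, and conversely. Termination provers have therefore been adapted to bit-vector arithmetic~\cite{CKRW,FKS,DKL,HGFS}, for a width fixed in advance. Proofs valid for every width have been sought for loop-free bit-vector formulas~\cite{Niemetz}. To our knowledge, no procedure was known that decides whether an affine loop terminates at every width.

There is an arithmetic obstacle. Take the guard $f(x)\neq0$ and one integer input. The loop halts at every width exactly when a linear recurrence sequence has a zero modulo every power of $2$. This is essentially the $2$-adic Skolem problem. The algorithm of Bacik, Ouaknine, Purser and Worrell~\cite{BOPW} for that problem relies on the $p$-adic Schanuel conjecture, because a \emph{multiple} zero cannot be certified by Hensel's lemma. We show that the obstacle disappears for termination: a suitable change of the input destroys all multiple zeros at once.

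Our contributions are as follows. Throughout, loops have a single path, and their coefficients are integers that do not depend on $w$. A loop is called \emph{conjunctive} if its guard is a conjunction of comparisons between affine terms computed modulo $2^w$.

\begin{description}
\item[\it On decidability of termination at every width\rm:]\mbox{}
\begin{itemize}
\item For every conjunctive loop, the set of widths at which it terminates is ultimately periodic, and a threshold and a period can be computed. Every ultimately periodic set arises (Theorem~\ref{main}).
\item When the numbers of variables and comparisons are bounded, termination of a conjunctive loop at every width is in $\mathsf{coNP}$. Termination at one width $w$ is then decidable in time polynomial in $w$ and in the size of the loop (Corollary~\ref{complexity}).
\end{itemize}
\item[\it On witnesses and conditional termination\rm:]\mbox{}
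\begin{itemize}
\item A conjunctive loop is non-terminating at width $w$ if and only if its guard contains $K$ cosets that the update maps cyclically into one another. The number $K$ depends neither on $w$ nor on the coefficients (Theorem~\ref{structure}).
\item For signed guards $Fx>b$, and as soon as $w$ is large compared with $b$, the $ANT$ set is described by one finite system of linear conditions whose coefficients do not depend on $w$ (Theorem~\ref{ANT}).
\end{itemize}
\item[\it On the limits of decidability\rm:]\mbox{}
\begin{itemize}
\item Termination at every width is undecidable for Boolean guards. It is also undecidable for guards $Fx>b$ evaluated in $\Z$ on the signed values of the variables (Theorem~\ref{undec}).
\item For the latter guards it is decidable under an irreducibility assumption, which holds for a set of integer matrices of density one (Theorems~\ref{exact} and~\ref{density}).
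\end{itemize}
\end{description}

Two small loops illustrate the questions.

\begin{ex}[Motivating Example]\label{motivation}
Consider first, with a signed variable,
$$\texttt{while (x > 0) \{x := -1-2x\}}.$$
Over $\Z$ the body is executed at most once. Modulo $2^w$ every orbit reaches the fixed point $-1/3=\dots010101$, which is positive exactly when $w$ is even. So the loop terminates exactly at the odd widths. On $32$ bits it runs forever from \texttt{0x55555555}.

Consider next
$$\texttt{while (y != 0) \{(x,y) := (x+1, y+2x+1)\}}.$$
The quantity $x^2-y$ is invariant and every orbit has length $2^w$. An input is non-terminating exactly when $x^2-y$ is not a square modulo $2^w$. For $2j+1<w$ the input $(0,-2^{2j+1})$ is non-terminating, but this cannot be seen modulo $2^{2j+1}$. Better inputs exist. For all $w\geq2$ the two cosets
$$\{x\text{ even},\ y\equiv2 \bmod 4\},\qquad \{x\text{ odd},\ y\equiv3\bmod 4\}$$
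avoid $y=0$ and are exchanged by the update. We will show that such a simplification is possible for every conjunctive loop.
\end{ex}

Section~\ref{prelim} contains the $2$-adic tools and the classes of programs. Section~\ref{NTANT} introduces the $NT$ and $ANT$ sets and interpolates the cycles of a loop. Section~\ref{threshold} computes $ANT$ sets for guards $Fx>b$. Section~\ref{general} proves the main results. Section~\ref{limits} treats Boolean and exact guards. Section~\ref{discussion} discusses related work, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

Subsection~\ref{adic} develops the analysis we need. Subsection~\ref{classification} fixes the computational model.

\subsection{Linear Algebra over the $2$-adic Integers}\label{adic}

We write $\Z_2$ and $\Q_2$ for the $2$-adic integers and numbers, $v$ for the valuation, with $v(0)=\infty$, and $|a|_2=2^{-v(a)}$. We let $\Mat(d,R)$ be the $d\times d$ matrices over a ring $R$, and put $D=4\Z_2$. For $h\in D$ and $j\geq1$ we have
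\begin{equation}\label{fact}
v(h^j/j!)\geq j\,v(h)-j+1 .
\end{equation}
Hence $\exp(\tau E)$ converges in $\Mat(d,\Z_2)$ for $E\in\Mat(d,\Z_2)$ and $\tau\in D$.

\begin{df}
For $d\geq 2$, let $\Ed$ be the set of functions $\varphi:D\to\Q_2$ of the form
$$\varphi(\tau)=f\exp(\tau E)\,z,$$
where $E\in\Mat(d,\Z_2)$, and $f$ is a row and $z$ a column over $\Q_2$. We put
$$\nu(\varphi)=\min_{j\geq0}v(\varphi^{(j)}(0)),\qquad \eta(\varphi)=\sup_{\tau\in D}v(\varphi(\tau)).$$
\end{df}

We write $\partial$ for differentiation. The set $\Ed$ is stable under $q(\partial)$ for every $q\in\Q_2[X]$. Clearly $\nu(\varphi)=\min(v(\varphi(0)),\nu(\varphi'))$. As $D$ is compact, $\eta(\varphi)$ is finite exactly when $\varphi$ has no zero.

We say that a function maps a ball \emph{uniformly} onto another ball if it is a bijection between them that preserves their normalized Haar measures.

\begin{LM}\label{basic}
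Let $\varphi\in\Ed$.
\begin{itemize}
\item[(a)] For every $\tau\in D$ we have $\nu(\varphi)=\min_{j\geq0}v(\varphi^{(j)}(\tau))$, and the minimum is attained for some $j<d$. If $\varphi\neq0$, it has finitely many zeros, each of multiplicity less than $d$.
\item[(b)] For $\tau,h\in D$ we have $v(\varphi(\tau+h)-\varphi(\tau))\geq\nu(\varphi')+v(h)$.
\item[(c)] Suppose that $\varphi'\neq0$ and $v(\varphi'(\tau_0))\leq\nu(\varphi')+\gamma$, with $\gamma\in\N$. Then $\varphi$ maps $\tau_0+2^{\gamma+2}\Z_2$ uniformly onto $\varphi(\tau_0)+2^e\Z_2$, where $e=v(\varphi'(\tau_0))+\gamma+2$.
\end{itemize}
\end{LM}

\begin{proof}
(a) By the Cayley--Hamilton theorem, every derivative of $\varphi$ is a $\Z_2$-linear combination of $\varphi,\dots,\varphi^{(d-1)}$. Taylor's formula and~\eqref{fact} show that the minimum at $\tau+h$ is at least the minimum at $\tau$. By symmetry they are equal. If $\varphi\neq0$ the minimum is finite. So the zeros have multiplicity less than $d$, and they are isolated in the compact set $D$.

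(b) This is again Taylor's formula with~\eqref{fact}.

(c) Let $\tau$ and $\tau+h$ be distinct points of the ball. By (b) applied to $\varphi'$, we have $v(\varphi'(\tau))=v(\varphi'(\tau_0))$. In the expansion of $\varphi(\tau+h)$, the terms of order at least two have valuation at least
$$\nu(\varphi')+2v(h)-1\geq\nu(\varphi')+\gamma+1+v(h)>v(\varphi'(\tau)h).$$
Hence $v(\varphi(\tau+h)-\varphi(\tau))=v(\varphi'(\tau_0))+v(h)$. After rescaling both balls, $\varphi$ is a distance-preserving map from $\Z_2$ to itself. Such a map is injective, hence bijective, modulo each power of $2$. It is therefore onto and preserves the measure.
\end{proof}

We will need constants that are uniform over $\Ed$. Call $\varphi$ \emph{normalized} if $\nu(\varphi)=0$. A \emph{code} of a normalized $\varphi$ consists of the $d$ lower coefficients of the characteristic polynomial of $E$, together with $(\varphi(0),\dots,\varphi^{(d-1)}(0))$. Companion matrices show that the codes fill the compact space
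$$\Z_2^d\times(\Z_2^d\setminus2\Z_2^d).$$
Each $\varphi^{(j)}(0)$ is an explicit integer polynomial in the code. By~\eqref{fact} and Lemma~\ref{basic}(b), the residue of $\varphi^{(j)}(\tau)$ modulo $2^e$ can thus be computed from the residues of the code and of $\tau$ modulo $2^e$.

\begin{LM}\label{search}
Let $\mathcal{Q}_0,\mathcal{Q}_1,\dots$ be properties of $\ell$-tuples of normalized functions in $\Ed$. Suppose that $\mathcal{Q}_C$ implies $\mathcal{Q}_{C+1}$, and that every tuple satisfies some $\mathcal{Q}_C$. Suppose also that, uniformly in $C$, one can decide $\mathcal{Q}_C$ from the codes modulo a computable power of $2$. Then one can compute a $C$ such that all tuples satisfy $\mathcal{Q}_C$.
\end{LM}

\begin{proof}
The properties define an increasing open cover of a compact space, so such a $C$ exists. Each of the candidates $C=0,1,\dots$ is tested on finitely many residues.
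\end{proof}

\begin{LM}\label{spread}
There is a computable $\kappa=\kappa(d)\in\N$ with the following property. Given at most $d+1$ non-constant functions $\varphi_i\in\Ed$, there is a ball $\Omega\subseteq D$ that each $\varphi_i$ maps uniformly onto a coset of $2^{e_i}\Z_2$, with $e_i\leq\nu(\varphi_i')+\kappa$.
\end{LM}

\begin{proof}
For $d+1$ normalized functions, let $\mathcal{Q}_C$ say that at some common point all of them have valuation at most $C$. Since they have finitely many zeros, Lemma~\ref{search} applies and gives a constant $\gamma$. Apply this to the functions $2^{-\nu(\varphi_i')}\varphi_i'$. We get $\tau_0$ with $v(\varphi_i'(\tau_0))\leq\nu(\varphi_i')+\gamma$ for all $i$. Lemma~\ref{basic}(c) gives the result with $\kappa=2\gamma+2$.
\end{proof}

\subsection{Classification of Loop Programs}\label{classification}

A \emph{width} is an integer $w\geq1$. We always write $M=2^w$ and $R_w=\Z/M\Z$. For $a$ in $R_w$ or $\Z_2$, the \emph{unsigned value} $\uv a$ is the representative of $a$ modulo $M$ in $[0,M)$. The \emph{signed value} is $\sv a=\uv{a+M/2}-M/2$.

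The mean of $\uv a$ over a coset $a_0+2^e\Z_2$, with $0\leq a_0<2^e\leq M$, is $a_0+(M-2^e)/2$. Over such a coset we therefore have
\begin{equation}\label{mean}
\bigl|\operatorname{mean}\uv a-M/2\bigr|\leq2^{e-1},\qquad \bigl|\operatorname{mean}\sv a\bigr|\leq2^{e-1}.
\end{equation}

A \emph{term} is an affine form in $x=(x_1,\dots,x_n)$ with integer coefficients. A \emph{comparison} of two terms $s$ and $t$ is one of the following conditions on $x\in R_w^n$:
$$s=t,\quad s\neq t,\quad \uv s\leq\uv t,\quad \uv s<\uv t,\quad \sv s\leq\sv t,\quad \sv s<\sv t .$$
A \emph{program} consists of a guard and an update $T(x)=Ax+c$, with $A\in\Mat(n,\Z)$ and $c\in\Z^n$. At width $w$ the update acts on $R_w^n$.

\begin{df}\label{classes}
We distinguish four classes of programs by their guards.
\begin{description}
\item[\small Threshold\rm:] In $\PT$ the guard is $\sv{Fx}>\sv b$, coordinate by coordinate.
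\item[\small Conjunctive\rm:] In $\PC$ the guard is a conjunction of comparisons.
\item[\small Boolean\rm:] In $\PB$ the guard is a Boolean combination of comparisons.
\item[\small Exact\rm:] In $\PX$ the guard is $F\sv x>b$, evaluated in $\Z$.
\end{description}
\end{df}

Thus $\PT\subset\PC\subset\PB$. The class $\PX$ models a guard computed in a wider type than the variables. A conjunctive program is \emph{normal} if all its comparisons have the form $\uv s\leq\uv t$.

\begin{LM}\label{normal}
From $P\in\PC$ with $n$ variables and $m$ comparisons, one can compute a normal program with one more variable $h$ and $2m+2$ comparisons. The variable $h$ is never modified, and the new guard is equivalent to the old guard together with $h=M/2$.
\end{LM}

\begin{proof}
Add the conditions $2h=0$ and $h\neq0$, which force $h=M/2$. Signed comparisons become unsigned when $h$ is added to both sides. A strict inequality is a weak one together with a disequality. Finally, $s=t$ is $\uv{s-t}\leq\uv0$, and $s\neq t$ is $\uv1\leq\uv{s-t}$. Repeat a comparison if necessary to reach the number $2m+2$.
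\end{proof}

We will also use \emph{B\"uchi arithmetic}, the first-order theory of $(\N,+,V_2)$, where $V_2(a)$ is the largest power of $2$ dividing $a>0$. The powers of $2$ are definable in it. So is congruence modulo a variable power $Q$ of $2$, since $Q$ divides $a>0$ exactly when $V_2(a)\geq Q$. A set of widths is \emph{effectively ultimately periodic} if one can compute a presentation of it as a finite union of points and arithmetic progressions.

\begin{thm}[\cite{Buchi,BHMV}]\label{buchi}
From a formula $\theta(M)$ of B\"uchi arithmetic one can construct a finite automaton accepting the binary expansions of its solutions. In particular, $\{w\geq1:\theta(2^w)\}$ is effectively ultimately periodic.
\end{thm}

The second sentence follows from the first by running the automaton on the words $10^w$.

\section{The NT and ANT Sets}\label{NTANT}

We transpose the definitions of~\cite{RMM} to machine integers.

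\begin{df}
Let $NT_w(P)$ be the set of $x\in R_w^n$ such that $T^k(x)$ satisfies the guard for all $k\geq0$. Let $ANT_w(P)$ be the set of $x$ for which this holds for all large $k$. We say that $P$ \emph{terminates at width $w$} if $NT_w(P)$ is empty. We write $TW(P)$ for the set of these widths.
\end{df}

Every orbit ends in a cycle, and $x$ is in $ANT_w(P)$ exactly when that cycle lies in the guard. So $NT_w(P)$ and $ANT_w(P)$ are empty together. The cycles can be exponentially long in $w$. We parametrize them by functions in $\Ed$, following Skolem's method~\cite{Skolem}.

From now on $d=n+1$. We put
$$\hat A=\begin{pmatrix}A&c\\0&1\end{pmatrix},\qquad \hat x=\begin{pmatrix}x\\1\end{pmatrix},\qquad L=\bigl(4^{d^2}\bigr)!\,,\qquad N=2^{\kappa+1}L,$$
with $\kappa=\kappa(d)$. A term $t$ is identified with the row vector such that $t(x)=t\hat x$.

\begin{LM}\label{projector}
There are $\pi,E\in\Mat(d,\Z_2)$, commuting with each other and with $\hat A$, such that for all $w\geq1$ and $k\geq0$
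$$\pi^2=\pi,\qquad \pi\equiv\hat A^{L2^w} \pmod{2^w},\qquad \hat A^{Lk}\pi=\exp(4kE)\,\pi .$$
The last row of $\pi$ is $(0,\dots,0,1)$, and the last row of $E$ is zero.
\end{LM}

\begin{proof}
In a monoid with $S$ elements, every $S!$-th power is idempotent. So $B=\hat A^L$ satisfies $B^2\equiv B\pmod4$. If $X^2\equiv X\pmod{2^e}$ with $e\geq1$, then
$$X^4-X^2=(X^2-X)(X^2-X+2X)\equiv0\pmod{2^{e+1}}.$$
Hence the sequence $B^{2^j}$ converges to an idempotent $\pi$, and $\pi\equiv B^{2^j}\pmod{2^{j+2}}$. The matrix $B_0=B\pi+I-\pi$ is congruent to $I$ modulo $4$, so $E=\frac14\log B_0$ lies in $\Mat(d,\Z_2)$. We get $\exp(4kE)\pi=B_0^k\pi=B^k\pi$. Both $\pi$ and $E$ are limits of polynomials in $\hat A$. The last row of each power of $B$ is $(0,\dots,0,1)$, and that of $B_0-I$ is zero, which gives the last assertion.
\end{proof}

Let $U$ be the set of $z\in\Z_2^d$ with $\pi z=z$ and last coordinate $1$. For $z\in U$, let $\bar z\in R_w^n$ consist of the first $n$ coordinates of $z$ modulo $M$. By Lemma~\ref{projector}, $\bar z$ is a periodic point of $T$. If $x\in\Z^n$ and $z=\pi\hat x$, then $z\in U$ and $\bar z$ lies on the orbit of $x$ modulo $M$. Therefore
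\begin{equation}\label{antnt}
x\in ANT_w(P)\iff \overline{\pi\hat x}\in NT_w(P).
\end{equation}

For a term $t$, an integer $r\geq0$ and $z\in U$, we define two $\Z_2$-valued functions in $\Ed$:
$$t^\circ_{r,z}(\tau)=t\hat A^r\exp(\tau E)\,z,\qquad t_{r,z}(\tau)=t^\circ_{r,z}(2^{\kappa+1}\tau).$$
They depend linearly on $t$, and the term $1$ gives the constant function $1$.

\begin{prop}\label{interp}
Let $z\in U$ and $r\geq0$.
\begin{itemize}
\item[(a)] If $\tau\in D$, $k\in\N$ and $\tau\equiv4k\pmod M$, then for every term $t$
$$t^\circ_{r,z}(\tau)\equiv t(T^{r+Lk}\bar z),\qquad t_{r,z}(\tau)\equiv t(T^{r+Nk}\bar z)\pmod M .$$
\item[(b)] For every term $t$ we have $\nu(\partial t_{r,z})\geq\nu(\partial t^\circ_{r,z})+\kappa+1$.
\item[(c)] Let $q\in\Z_2[X]$ with $q(0)=1$, and put $z^*=q(2^{\kappa+1}E)z$. Then $z^*\in U$, and $t_{r,z^*}=q(\partial)\,t_{r,z}$ for every term $t$.
\end{itemize}
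\end{prop}

\begin{proof}
For $\tau=4k$, part (a) is Lemma~\ref{projector}. The general case follows from Lemma~\ref{basic}(b). Part (b) is the chain rule. In (c), we have $z^*\in U$ because $E$ commutes with $\pi$ and has last row zero. Differentiating $t_{r,z}$ amounts to multiplying $z$ by $2^{\kappa+1}E$, which gives the formula.
\end{proof}

Every $\tau\in D$ is congruent modulo $M$ to some $4k$. So, by (a), a condition that holds along the orbit of $\bar z$ holds for the interpolating functions on all of $D$.

\section{Computation of ANT Sets for Threshold Programs}\label{threshold}

Over $\R$, the description of $ANT$ sets in~\cite{RMM} requires an assumption on the eigenvalues. For threshold programs over machine integers none is needed. We add a zero column to $F$, so that $Fx=F\hat x$.

\begin{thm}\label{ANT}
Let $P\in\PT$, and let $w\geq2$ satisfy $2^{w-2}\geq\max_i|b_i|$. Then $ANT_w(P)$ is the set of $x\in R_w^n$ such that
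\begin{align}
F\hat A^k(\hat A^N-I)\pi\hat x&\equiv0\pmod M &&(0\leq k\leq n),\label{ant1}\\
\sv{F\hat A^k\pi\hat x}&>b &&(0\leq k<N).\label{ant2}
\end{align}
\end{thm}

\begin{proof}
Lift $x$ to $\Z^n$, let $z=\pi\hat x$, and note that $\sv b=b$. By the Cayley--Hamilton theorem, \eqref{ant1} says that the sequence $F\,T^k\bar z$ has period $N$. Together with~\eqref{ant2} this gives $\bar z\in NT_w(P)$, and so $x\in ANT_w(P)$ by~\eqref{antnt}.

Conversely, let $\bar z\in NT_w(P)$. Then~\eqref{ant2} holds. Let $f$ be a row of $F$ and $r\geq0$. The function $f^\circ_{r,z}$ avoids the $M/4$ consecutive residues whose signed values lie in $[-M/2,-M/4)$. So its image contains no coset of $2^{w-2}\Z_2$. Lemma~\ref{spread} gives $\nu(\partial f^\circ_{r,z})\geq w-\kappa-1$, and hence $\nu(\partial f_{r,z})\geq w$. Thus $f_{r,z}$ is constant modulo $M$, which proves~\eqref{ant1}.
\end{proof}

The complement of this set is a precondition for termination. The proof used the fact that a threshold test fails on a fixed proportion of all residues. A test such as $y\neq0$ fails on a single residue, and Example~\ref{motivation} shows that the period is then unbounded.

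\section{Termination at Every Width for Conjunctive Programs}\label{general}

For general conjunctive programs we do not describe all non-terminating inputs. We move one of them to an input whose non-termination has a short proof. Proposition~\ref{interp}(c) provides the allowed moves: a single operator $q(\partial)$ is applied to all the interpolating functions.

\subsection{Removing multiple zeros}\label{removing}

The operator $1+\varepsilon\partial^2$ turns $a(\tau-\tau_0)^2$ into $a((\tau-\tau_0)^2+2\varepsilon)$. This has no zero when $-2\varepsilon$ is not a square, \emph{whatever $a\neq0$ and $\tau_0$ may be}. We construct one operator that acts in this way on all multiplicities.

\begin{LM}\label{appell}
There are rational numbers $a_0=1,a_1,\dots,a_d$ such that none of the polynomials
$$Q_\mu(Y)=\sum_{j=0}^{\mu}a_j\frac{Y^{\mu-j}}{(\mu-j)!}\qquad(2\leq\mu\leq d)$$
has a root in $\Q_2$.
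\end{LM}

\begin{proof}
Take $a_1=0$, and suppose $a_0,\dots,a_{\mu-1}$ chosen. They determine the polynomial $S=Q_\mu-a_\mu$. Outside a bounded subset of $\Q_2$ we have $v(S(Y))=\mu\,v(Y)-v(\mu!)$. On that subset $v(S(Y))$ is bounded below. Since $\mu\geq2$, there is an integer $e$ that is not a value of $v(S(Y))$. Take $a_\mu=2^{e}$.
\end{proof}

For $\varepsilon\in\Q_2$ we put $q_\varepsilon(X)=\sum_{j=0}^da_j\varepsilon^jX^j$. For small $\varepsilon$ this polynomial lies in $\Z_2[X]$.

\begin{LM}\label{kill}
Let $\varphi\in\Ed$ be non-zero and have no simple zero. Then $q_\varepsilon(\partial)\varphi$ has no zero in $D$, for all sufficiently small $\varepsilon\neq0$.
\end{LM}

\begin{proof}
Otherwise there is a sequence of pairs $(\varepsilon,\tau)$, with $\varepsilon\neq0$ tending to $0$, such that $(q_\varepsilon(\partial)\varphi)(\tau)=0$. By compactness we may assume that $\tau$ tends to some $\tau_0\in D$. Then $\varphi(\tau_0)=0$, and the multiplicity $\mu$ of this zero satisfies $2\leq\mu<d$.

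Put $a=\varphi^{(\mu)}(\tau_0)\neq0$, $h=\tau-\tau_0$ and $R=\max(|h|_2,|\varepsilon|_2)$. For $j\leq\mu$ we have
$$\varphi^{(j)}(\tau)=a\,\frac{h^{\mu-j}}{(\mu-j)!}+O\bigl(|h|_2^{\mu-j+1}\bigr),$$
and the higher derivatives are bounded. Hence
$$0=(q_\varepsilon(\partial)\varphi)(\tau)=a\,\varepsilon^\mu Q_\mu(h/\varepsilon)+O(R^{\mu+1}).$$
The polynomial $Q_\mu$ has degree $\mu$ and no root in $\Q_2$. So there is $c_0>0$ with $|Q_\mu(Y)|_2\geq c_0\max(1,|Y|_2)^\mu$ for all $Y\in\Q_2$. The first term on the right therefore has absolute value at least $c_0|a|_2R^\mu$. Since $R>0$ tends to $0$, this is a contradiction.
\end{proof}

A function without zeros can come arbitrarily close to vanishing. The next proposition pushes it away from zero by a \emph{uniform} amount. Its proof never has to decide whether a given function has a multiple zero.

\begin{prop}\label{separate}
There is a computable $C=C(d,\ell)\in\N$ with the following property. Given at most $\ell$ functions $\varphi_i\in\Ed$ without zeros in $D$, there is $q\in\Z_2[X]$ with $q(0)=1$ such that, for all $i$,
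$$\eta(q(\partial)\varphi_i)\leq\min\bigl(\eta(\varphi_i),\ \nu(\varphi_i)+C\bigr).$$
\end{prop}

\begin{proof}
The inequality is invariant under scaling $\varphi_i$, so we may work with $\ell$ normalized functions. For an arbitrary such tuple, with or without zeros, let $\mathcal{Q}_C$ say that at least one of the following holds.
\begin{itemize}
\item[($\alpha$)] For some $i$ and $\tau$, we have $v(\varphi_i'(\tau))\leq C$ and $v(\varphi_i(\tau))\geq2C+2$.
\item[($\beta$)] For some $q\in\Z_2[X]$ of degree at most $d$ with $q(0)=1$, we have $\eta(q(\partial)\varphi_i)\leq\min(\eta(\varphi_i),C)$ for all $i$.
\end{itemize}
We check the hypotheses of Lemma~\ref{search}. Both conditions can be decided from the codes modulo $2^{2C+2}$, by running through $\tau$ and the coefficients of $q$ modulo $2^{2C+2}$.

Suppose that ($\alpha$) holds. By Lemma~\ref{basic}(c) with $\gamma=C$, the function $\varphi_i$ has a zero $\tau_0\in\tau+2^{C+2}\Z_2$. By Lemma~\ref{basic}(b), $v(\varphi_i'(\tau_0))\leq C$. Thus $\tau_0$ witnesses ($\alpha$) for all larger $C$. Condition ($\beta$) is clearly monotone in $C$.

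It remains to see that every tuple satisfies some $\mathcal{Q}_C$. If some $\varphi_i$ has a simple zero, then ($\alpha$) holds for large $C$. Otherwise take $q=q_\varepsilon$ with $\varepsilon\neq0$ small. By Lemma~\ref{kill}, every $\eta(q(\partial)\varphi_i)$ is finite. For each $i$ with $\eta(\varphi_i)$ finite, we may also assume that $q(\partial)\varphi_i\equiv\varphi_i$ modulo $2^{\eta(\varphi_i)+1}$, so that $\eta(q(\partial)\varphi_i)=\eta(\varphi_i)$. Hence ($\beta$) holds for large $C$.

Lemma~\ref{search} now gives one computable $C$ for all tuples. A tuple without zeros cannot satisfy ($\alpha$), so it satisfies ($\beta$).
\end{proof}

\subsection{Recurrent sets made of boundedly many cosets}\label{cosets}

In this subsection $P$ is a normal program with $n$ variables and $m$ comparisons. For all residues $s$ and $t$ we have
\begin{equation}\label{carry}
\uv s+\uv{t-s}-\uv t=\begin{cases}0&\text{if }\uv s\leq\uv t,\\ M&\text{otherwise,}\end{cases}
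\end{equation}
and $\uv{-1-s}=M-1-\uv s$. So the comparison $\uv s\leq\uv t$ is equivalent to $\uv g\leq\uv y$ for each of the three pairs
$$(g,y)=(s,\,t),\qquad(t-s,\,t),\qquad(-1-t,\,-1-s).$$
We call these pairs its \emph{readings}. Along a non-terminating cycle, sampled every $N$ steps, the left side of some reading is constant.

\begin{LM}\label{rigid}
Let $z\in U$ with $\bar z\in NT_w(P)$, and let $r\geq0$. Every comparison of $P$ has a reading $(g,y)$ with $\nu(\partial g_{r,z})\geq w$.
\end{LM}

\begin{proof}
Let the comparison be $\uv s\leq\uv t$. By Proposition~\ref{interp}(b), it suffices to show that one of the functions
$$\varphi_1=s^\circ_{r,z},\qquad\varphi_2=(t-s)^\circ_{r,z},\qquad\varphi_3=t^\circ_{r,z}$$
satisfies $\nu(\varphi_i')\geq w-\kappa-1$. Suppose not. Lemma~\ref{spread} gives a ball $\Omega$ that each $\varphi_i$ maps uniformly onto a coset of $2^{e_i}\Z_2$ with $e_i\leq w-2$. By~\eqref{mean}, the mean of each $\uv{\varphi_i}$ over $\Omega$ lies between $3M/8$ and $5M/8$. But $\uv{\varphi_1}+\uv{\varphi_2}=\uv{\varphi_3}$ on $D$, by~\eqref{carry}. Taking means gives $6M/8\leq5M/8$, which is absurd.
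\end{proof}

\begin{df}\label{certificate}
Let $K\geq1$. An input $x\in R_w^n$ is \emph{$K$-certified} if the following holds. For every comparison of $P$ and every $0\leq r<K$, there are a reading $(g,y)$ and integers $0\leq e\leq w$ and $0\leq\delta\leq\rho<2^e$ such that, for $0\leq k\leq n$,
\begin{equation}\label{cert}
g(T^{r+Kk}x)\equiv\delta\pmod{2^w},\qquad y(T^{r+Kk}x)\equiv\rho\pmod{2^e}.
\end{equation}
\end{df}

A \emph{coset} in $R_w^n$ is a translate of an additive subgroup. We can now state the structure theorem. Put
$$C=C(d,\,2^\kappa mN),\qquad K=2^CN .$$
These numbers are computable from $n$ and $m$ alone.

\begin{thm}\label{structure}
For every normal program $P$ with $n$ variables and $m$ comparisons, and every width $w$, the following are equivalent.
\begin{itemize}
\item[(i)] $P$ does not terminate at width $w$.
\item[(ii)] Some $x\in R_w^n$ is $K$-certified.
\item[(iii)] There are cosets $X_r\subseteq R_w^n$, for $r\in\Z/K\Z$, that are contained in the guard and satisfy $T(X_r)\subseteq X_{r+1}$.
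\end{itemize}
\end{thm}

\begin{proof}
It is clear that (iii) implies (i).

Assume (ii). For $0\leq r<K$, let $X_r$ be the smallest coset containing the points $T^{r+Kk}x$, $k\geq0$. Since $T$ is affine, $T(X_r)\subseteq X_{r+1}$, with indices modulo $K$. The subgroup underlying $X_r$ is generated by the consecutive differences
$$T^{r+K(k+1)}x-T^{r+Kk}x=A^{Kk}(T^{r+K}x-T^rx).$$
By the Cayley--Hamilton theorem, those with $k<n$ suffice. So the congruences~\eqref{cert} hold on all of $X_r$. There we have $\uv g=\delta\leq\rho\leq\uv y$, which proves (iii).

Assume (i). By~\eqref{antnt} there is $z\in U$ with $\bar z\in NT_w(P)$. We prove (ii) in three steps.

\smallskip\noindent\emph{Step 1: only boundedly many values have to be avoided.}
Fix a comparison and $0\leq r<N$, and let $(g,y)$ be the reading given by Lemma~\ref{rigid}. By Lemma~\ref{basic}(b), $\uv{g_{r,z}}$ is a constant $\delta$. Put $\psi=y_{r,z}$. We have $\uv{\psi(\tau)}\geq\delta$ on $D$, so
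\begin{equation}\label{avoid}
\eta(\psi-a)<w\qquad\text{for every integer }0\leq a<\delta .
\end{equation}
Let $\sigma=\min(\nu(\psi'),w)$, and let $J$ be the set of integers $0\leq a<\delta$ with $a\equiv\psi(0)\pmod{2^\sigma}$.

If $\sigma=w$, then $J$ is empty by~\eqref{avoid}. If $\sigma<w$, Lemma~\ref{spread} shows that $\psi$ takes an integer value $a'$ with $0\leq a'<2^{\sigma+\kappa}$. Then $\delta\leq\uv{a'}<2^{\sigma+\kappa}$. In both cases $|J|\leq2^\kappa$. For $a\in J$, the function $\psi-a=(y-a)_{r,z}$ lies in $\Ed$, has no zero, and satisfies $\nu(\psi-a)=\sigma$.

\smallskip\noindent\emph{Step 2: moving the input.}
Collect the functions $\psi-a$, $a\in J$, over all comparisons and all $0\leq r<N$. There are at most $2^\kappa mN$ of them. Let $q$ be given for this family by Proposition~\ref{separate}, and let $z^*\in U$ be as in Proposition~\ref{interp}(c).

Return to one comparison and one $r$, and put $\psi^*=y_{r,z^*}=q(\partial)\psi$. For any $\varphi$, the difference $q(\partial)\varphi-\varphi$ is a $\Z_2$-linear combination of $\varphi',\varphi'',\dots$. Hence, for all $\tau\in D$,
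\begin{equation}\label{kept}
g_{r,z^*}(\tau)\equiv\delta\pmod{2^w},\qquad\psi^*(\tau)\equiv\psi(0)\pmod{2^\sigma},
\end{equation}
and $\nu(\partial\psi^*)\geq\sigma$. Put $e=\min(w,\sigma+C+1)$. We claim that
$$v(\psi^*(\tau)-a)<e\qquad\text{for all }\tau\in D\text{ and all integers }0\leq a<\delta.$$
If $a\notin J$, the valuation is less than $\sigma$ by~\eqref{kept}, and $\sigma\leq e$. If $a\in J$, then $\psi^*-a=q(\partial)(\psi-a)$. By the choice of $q$ and by~\eqref{avoid}, the valuation is then at most $\min(w-1,\sigma+C)$. This proves the claim. It follows that the least non-negative residue of $\psi^*(\tau)$ modulo $2^e$ is always at least $\delta$.

\smallskip\noindent\emph{Step 3: the certificate.}
Let $x=\overline{z^*}$. Take a comparison and $0\leq r'<K$, and write $r'=r+Nk_0$ with $0\leq r<N$. Use the data $(g,y)$, $\delta$ and $e$ attached to this comparison and to $r$. By Proposition~\ref{interp}(a), the iterate $T^{r'+Kk}x$ corresponds to $\tau=4k_0+2^{C+2}k$. So the first congruence of~\eqref{cert} follows from~\eqref{kept}. By Lemma~\ref{basic}(b),
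$$\psi^*(4k_0+2^{C+2}k)\equiv\psi^*(4k_0)\pmod{2^{\sigma+C+2}}.$$
So the second congruence holds, with $\rho$ the least non-negative residue of $\psi^*(4k_0)$ modulo $2^e$. By Step 2 we have $\rho\geq\delta$. Thus $x$ is $K$-certified.
\end{proof}

By Lemma~\ref{normal}, the equivalence of (i) and (iii) holds for every conjunctive program. One uses the value of $K$ for $(n+1,2m+2)$ and drops the coordinate $h$.

\subsection{The set of terminating widths}

The following is our main decidability result.

\begin{thm}\label{main}
For every $P\in\PC$, the set $TW(P)$ is effectively ultimately periodic. In particular, it is decidable whether $P$ terminates at every width, at some width, or at all sufficiently large widths. Conversely, every ultimately periodic set of widths equals $TW(P)$ for some $P\in\PC$.
\end{thm}

\begin{proof}
By Lemma~\ref{normal} we may assume that $P$ is normal. Compute $K$. The expressions $g(T^{r+Kk}x)$ and $y(T^{r+Kk}x)$ in~\eqref{cert} are finitely many affine forms in $x$, with computable integer coefficients that do not depend on $w$. The moduli $M=2^w$ and $2^e\leq M$ can be treated as variables ranging over the powers of $2$. Hence the existence of a $K$-certified $x\in[0,M)^n$ is expressed by an existential formula $\theta(M)$ of B\"uchi arithmetic. By Theorem~\ref{structure}, $TW(P)=\{w:\neg\theta(2^w)\}$, and Theorem~\ref{buchi} applies.

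For the converse we take the identity as update. Let $w_0,\ell\geq1$, and consider the guard
$$(1-2^\ell)x=2^{w_0-1}\ \wedge\ \sv x\geq\sv0 .$$
The equation has the unique solution $x=\sum_{k\geq0}2^{w_0-1+k\ell}$ in $R_w$. Its sign bit is set exactly when $w\in w_0+\ell\N$, so these are the terminating widths. With the equation $x=2^{w_0-1}$ we get the single width $w_0$. Conjunctions of such guards on distinct variables give all finite unions, and the guard $x=x$ gives the empty set.
\end{proof}

\begin{cor}\label{complexity}
Consider conjunctive programs with a bounded number of variables and comparisons, and with coefficients written in binary. Termination at every width is in $\mathsf{coNP}$. Termination at a given width $w$ is decidable in time polynomial in $w$ and in the size of the program.
\end{cor}

\begin{proof}
Now $K$ is bounded, so $\theta$ has polynomial size. Satisfiability of existential formulas of B\"uchi arithmetic is in $\mathsf{NP}$~\cite{GHW}, which gives the first assertion.

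For a given $w$, there are at most $(3w+3)^{mK}$ choices of the readings and exponents in Definition~\ref{certificate}. Each choice leaves a system of integer linear constraints of polynomial size. Its unknowns are $x$, the numbers $\delta$ and $\rho$, and one quotient for each congruence. Their number is bounded, and such systems can be solved in polynomial time~\cite{Lenstra}.
\end{proof}

\section{Boolean and Exact Guards}\label{limits}

Theorem~\ref{main} asks that the guard be a conjunction, and that it be computed in the width of the variables. We show that neither condition can be dropped. We then recover decidability for exact guards and almost all matrices.

\subsection{Undecidability}

\begin{thm}\label{undec}
Termination at every width is undecidable for the class $\PB$, and also for the class $\PX$.
\end{thm}

\begin{proof}
By Matiyasevich's theorem~\cite{Mat}, one cannot decide whether a finite system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$ has a solution in $\N$. From such a system we build a program in $\PB$. It never modifies the $x_i$, and it has a counter $u$ with update $u:=u+1$. Its guard is the conjunction of the following conditions.
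\begin{itemize}
\item For each equation $x_i=1$, the comparison $x_i=1$.
\item For each equation $x_i+x_j=x_l$, the comparisons $x_i+x_j=x_l$ and $\uv{x_i}\leq\uv{x_l}$.
\item For each equation $x_ix_j=x_l$, using a new variable $p$ with update $p:=p+x_i$, the three clauses
$$u\neq0\vee p=0,\qquad u\neq x_j\vee p=x_l,\qquad\uv{x_j}\leq\uv u\vee\uv p\leq\uv{p+x_i}.$$
\end{itemize}
Given a solution in $\N$, choose $M$ larger than all its entries, and start with $u$ and every $p$ equal to $0$. Then $p=ux_i$ throughout the run, and the guard always holds.

Conversely, consider an infinite run at some width. The numbers $\uv{x_i}$ satisfy the equations of the first two forms, by~\eqref{carry}. At some time $u=0$, and then $p=0$. During the next $\uv{x_j}$ steps the third clause forbids overflow, so $\uv p$ grows by $\uv{x_i}$ at each step. The second clause then gives $\uv{x_i}\uv{x_j}=\uv{x_l}$. This proves the assertion for $\PB$.

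We now turn this program into one in $\PX$ with the same terminating widths. Write $x$ for all its variables. Its guard is a conjunction of clauses, whose literals can be written as $\uv s\leq\uv t$ or $\uv s>\uv t$. Add variables $h$ and $h'$, with updates $h:=h$ and $h':=2h$, and with the conditions $\sv h<0$ and $-1<\sv{h'}<1$. For each term $g$ that occurs as $s$, $t$ or $t-s$ in a literal, add a variable $y_g$ with update $y_g:=g(Ax+c)+h$.

From the first iteration on, every infinite run satisfies $h=M/2$ and $y_g=g(x)+h$. In such states
$$M=-2\sv h,\qquad\uv{g(x)}=\sv{y_g}-\sv h .$$
By~\eqref{carry}, each literal then corresponds to an integer linear form in the signed values, equal to $M$ if the literal is true and to $0$ otherwise. Replace each clause by the condition that the sum of its forms be positive. The new guard has the shape required in $\PX$.

An infinite run of the new program, with its first state removed, gives an infinite run of the old one. An infinite run of the old program lifts to the new one by starting with $h=M/2$, $h'=0$ and $y_g=g(x)+h$.
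\end{proof}

\subsection{Matrices satisfying Assumption ($\mathcal{I}$)}

Recall that the integer $L$ depends only on $n$.

\begin{ass}[$\mathcal{I}$]
The characteristic polynomial of $A^L$ is irreducible over $\Q$.
\end{ass}

\begin{thm}\label{exact}
If $P\in\PX$ and $A$ satisfies Assumption $(\mathcal{I})$, then $TW(P)$ is effectively ultimately periodic.
\end{thm}

\begin{proof}
If $F=0$ the guard is constant and there is nothing to prove. Otherwise let $f\sv x>\beta$ be one of its inequalities, with $f\neq0$. Choose $\lambda\in\N$ with $2^\lambda\geq2(\|f\|_1+1)$. The finitely many widths with $M\leq4|\beta|$ can be tested directly, so assume $M>4|\beta|$. Let $z\in U$ with $\bar z\in NT_w(P)$. We bound the period of $\bar z$.

We first claim that one of the $d$ linear forms $\xi\in\{x_1,\dots,x_n,f\}$ satisfies $\nu(\partial\xi^\circ_{0,z})>w-\kappa-\lambda$. Suppose not. Lemma~\ref{spread} then gives a ball $\Omega$ that each $\xi^\circ_{0,z}$ maps uniformly onto a coset of some $2^e\Z_2$ with $e\leq w-\lambda$. Along the orbit, $f\sv x-\beta$ is positive and congruent to $fx-\beta$ modulo $M$. Hence $\uv{fx-\beta}\leq f\sv x-\beta$. Taking means over $\Omega$ and using~\eqref{mean}, we get
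$$\frac M2\leq(\|f\|_1+1)\,2^{-\lambda-1}M+|\beta|<\frac M4+\frac M4 .$$
This contradiction proves the claim.

Put $N_1=2^{\kappa+\lambda}L$ and $y=T^{N_1}\bar z-\bar z$. By the claim and Lemma~\ref{basic}(b), for all $k\geq0$ we have, in $R_w$,
$$\xi A^{Lk}y=\xi(T^{Lk+N_1}\bar z)-\xi(T^{Lk}\bar z)=0 .$$
The rows $\xi A^{Lk}$, $0\leq k<n$, span a non-zero rational subspace stable under $A^L$. By Assumption $(\mathcal{I})$ it is the whole space, so their determinant is non-zero. Let $\Delta$ be the absolute value of the product of these determinants over the $d$ possible forms $\xi$. Then $\Delta y=0$.

The elements of $R_w^n$ killed by $\Delta$ form an $A$-stable subgroup with at most $\Delta^n$ elements. This subgroup contains all the differences $T^{N_1k}\bar z-\bar z$. Since $\bar z$ is periodic, its period under $T^{N_1}$ is at most $\Delta^n$. So $T^{K_1}\bar z=\bar z$ for $K_1=N_1\cdot(\Delta^n)!$, a computable number independent of $w$.

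By~\eqref{antnt}, $P$ is thus non-terminating at width $w$ if and only if the guard contains a cycle of length dividing $K_1$. This is expressible in B\"uchi arithmetic, and Theorem~\ref{buchi} applies.
\end{proof}

Integer matrices form a null set for the Lebesgue measure, so we measure the assumption by counting.

\begin{thm}\label{density}
For each $n$, the proportion of matrices in $\Mat(n,\Z)$ with entries in $[-H,H]$ that satisfy Assumption $(\mathcal{I})$ tends to $1$ as $H\to\infty$.
\end{thm}

\begin{proof}
The case $n=1$ is trivial. Let $n\geq2$ and let $p$ be a prime. For all but at most $Lnp^{n/2}$ elements $\alpha\in\mathbb{F}_{p^n}$, the power $\alpha^L$ has degree $n$ over $\mathbb{F}_p$. The minimal polynomial of such an $\alpha$ has degree $n$. It is the characteristic polynomial of exactly $|GL_n(\mathbb{F}_p)|/(p^n-1)$ matrices, which form one conjugacy class. The $L$-th powers of these matrices have an irreducible characteristic polynomial.

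So the proportion of matrices modulo $p$ whose $L$-th power has an irreducible characteristic polynomial is at least
$$\frac{p^n-Lnp^{n/2}}{n\,(p^n-1)}\cdot\frac{|GL_n(\mathbb{F}_p)|}{p^{n^2}},$$
which exceeds $1/(2n)$ for large $p$. A monic integer polynomial that is irreducible modulo one prime is irreducible over $\Q$. By the Chinese remainder theorem, the matrices violating $(\mathcal{I})$ have upper density at most $(1-\frac1{2n})^j$ for every $j$. Their density is therefore zero.
\end{proof}

\section{Discussion}\label{discussion}

We compare our results with earlier work, and indicate the origin of the ideas we use.

\subsubsection*{Related work\rm:}
The procedures of~\cite{Tiwari,Braverman,OPW,RMM,HOW} rest on the moduli of the complex eigenvalues and on convexity. Neither survives reduction modulo $2^w$. Recent results on nondeterministic linear-constraint loops~\cite{SLC} also concern $\Z$, $\Q$ and $\R$. From~\cite{RMM} we kept the use of $ANT$ sets, the homogenization, the passage to a power of the matrix, and the aim of describing non-termination by linear conditions. Theorem~\ref{ANT} is the counterpart of their formula for the $ANT$ set, and Theorem~\ref{main} is the counterpart of the decidability theorem of~\cite{HOW}.

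The methods of~\cite{CKRW,FKS,DKL,HGFS} apply to far richer programs than ours, at a given width. Recurrent sets as witnesses of non-termination are due to Gupta et al.~\cite{Gupta}, and affine relations modulo $2^w$ were studied by M\"uller-Olm and Seidl~\cite{MOS}. Theorem~\ref{structure} shows that, for conjunctive loops, bounded unions of sets defined by such relations are a complete family of recurrent sets. The use of automata for linear constraints with variable powers of two goes back to B\"uchi~\cite{Buchi}.

The interpolation in Section~\ref{NTANT} is Skolem's~\cite{Skolem}. Lemma~\ref{spread} is an elementary instance of the equidistribution of recurrences modulo prime powers; see, for example, Korobov~\cite{Korobov}. The closest algorithmic work is~\cite{BOPW}. It finds the $p$-adic zeros of one given sequence, subject to the $p$-adic Schanuel conjecture. We do not solve that problem, since our argument needs the freedom to change the input.

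The $Q_\mu$ of Lemma~\ref{appell} are, up to normalization, Appell polynomials. Moving zeros with constant-coefficient differential operators is a classical theme over the reals, as in the Hermite--Poulain theorem and the work of de Bruijn~\cite{deBruijn}. We are not aware of an earlier statement like Proposition~\ref{separate}.

\subsubsection*{The main contributions\rm:}
\begin{itemize}
\item Proposition~\ref{separate} moves finitely many zero-free $2$-adic recurrences away from zero by a uniform, computable amount, with one operator.
\item Theorems~\ref{structure} and~\ref{main} derive from it bounded witnesses and an unconditional decision procedure for all conjunctive loops.
\item Theorems~\ref{undec}, \ref{exact} and~\ref{density} show that two natural extensions are undecidable, and that one of them is decidable for almost all matrices.
\end{itemize}

\section{Conclusions}\label{conclusion}

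For single-path affine loops with conjunctive wrap-around guards, we have determined exactly which sets of widths can be sets of terminating widths, and shown how to compute them. Although cycles may be exponentially long, non-termination always has a witness made of boundedly many cosets.

Our value of $K$ comes from an exhaustive search, and we give no estimate of its growth with $n$ and $m$. The complexity of the general problem thus remains open. The proof that (ii) implies (iii) in Theorem~\ref{structure} is valid for every $K$, so an analyzer can soundly look for certificates with small $K$ first.

\end{document}
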